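# Worst-Case Limits of Permutation Masks in Negative Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— Contiguous match rules leave holes: nonself strings that no valid detector matches. Permutation masks are the standard remedy. We determine how far they can help against the worst self set, under both r-chunks and r-contiguous bits matching with complete detector sets. Strings are binary of length $l$, windows have length $r\to\infty$, and $l/r\to\infty$ with $\log l=o(r)$. The self set has at most $2^{\alpha r}$ strings, for fixed $0<\alpha<1$. However $2^{\kappa r}$ masks are chosen without looking at the self set, some self set retains $2^{(\gamma-o(1))l}$ holes with high probability. Here $\gamma\le\alpha$ solves the relative-entropy equation $D(\alpha\|\gamma)=\kappa$. This exponent is exact, because uniformly random masks attain it for every self set fixed in advance. If the masks may depend on the self set, the worst-case exponent is $\Theta_\alpha(\kappa2^{-\kappa/\omega})$ for $\kappa\ge1$, where $\omega<1/2$ has binary entropy $\alpha$. If every mask is used, the worst-case number of holes is $(l/r)^{(\omega+o(1))r}$.**

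***Index Terms*— Negative detection, permutation masks, holes, crossover closure, lower bounds.**

| Symbol | Meaning |
|---|---|
| $l$, $r$ | String length and window length. |
| $U$ | The set $\{0,1\}^l$. |
| $S$, $n$ | The self set and an upper bound on its size. |
| $\Pi$, $k$ | A family of masks and an upper bound on its size. |
| $x[R]$ | The bits of $x$ at a sequence $R$ of positions. |
| $H_\Pi(S)$ | The holes of $S$ that survive every mask in $\Pi$. |
| $h(p)$ | Binary entropy. All logarithms written $\log$ have base 2. |
| $D(a\Vert p)$ | $a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. |
| $\mathrm{Ent}$ | Shannon entropy. |
| $\mathrm{vol}(m,v)$ | $\sum_{j=0}^{v}\binom mj$. |
| $\mathrm{avg}_i$ | The average over positions $i=1,\dots,l$. |

## I. Introduction

A negative detection system is built from a sample of normal strings, called self. It keeps detectors that match nothing in the sample and reports any string that one of them matches [2]. When matching is decided on windows of $r$ adjacent bits, a string can look normal in every window without belonging to self. Nonself strings that cannot be reported are called holes [3].

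Hofmeyr and Forrest [4] proposed running several detector sets, each on its own reordering of the bits. Esponda, Forrest, and Helman [1] placed these *permutation masks* in a formal framework. They showed that r-chunks matching accepts exactly the crossover closure of the sample, and they estimated the size of that closure for a random sample and one bit order. They also showed that masks remove some holes, gave three-bit examples of holes that survive every mask, and noted the difficulty of describing the survivors in general.

This leaves open what masks can guarantee. If all we know about self is its size, how many holes can remain after $k$ masks? Would a clever design outperform random masks? How much is gained by looking at self before choosing the masks?

We answer these questions for self sets of at most $2^{\alpha r}$ strings, $0<\alpha<1$, and $k=2^{\kappa r}$ masks. The results are asymptotic in $r$, with $l/r\to\infty$ and $\log l=o(r)$. Call $\frac1l\log|H_\Pi(S)|$ the *hole exponent*. For one mask its worst-case value is $\alpha$.

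Our main result concerns *blind* masks, which are chosen independently of self. The best worst-case hole exponent they can achieve is exactly the solution $\gamma\in(0,\alpha]$ of

$$D(\alpha\|\gamma)=\kappa. \tag{1}$$

Theorem 4.1 gives the lower bound for every way of choosing blind masks, and Theorem 5.2 shows that uniformly random masks meet it. In particular, $2^{o(r)}$ blind masks have the same worst-case exponent as a single mask. The upper bound rests on a sharp large-deviation inequality for the projections of an arbitrary set of strings (Theorem 5.1).

We then consider *tuned* masks, which may depend on self. The governing parameter changes from $\alpha$ to the number $\omega<1/2$ with $h(\omega)=\alpha$. Theorems 4.2 and 6.1 determine the worst-case exponent for $\kappa\ge1$, up to a factor depending only on $\alpha$. They also show that the worst self set retains $(l/r)^{(\omega+o(1))r}$ holes under all $l!$ masks. All of these bounds hold for both match rules.

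## II. Related Work

D'haeseleer, Forrest, and Helman [3] and Wierzchoń [5] studied the holes of a given self set in a fixed bit order. Elberfeld and Textor [6] showed how to simulate complete detector sets efficiently for both match rules. Hofmeyr and Forrest [4] reported experimental gains from masks, while Stibor, Timmis, and Eckert [7] found that random masks can disturb useful generalization. We know of no earlier worst-case tradeoff between the number of masks and the number of holes.

Under r-chunks, the set accepted by all masks is what Tate and Grochow [8] call the $r$-reconstruction of self. They study its algorithmic complexity. Two classical results bound its size. Shearer's lemma [9] gives $n^{l/r}$, which has the same exponent as the bound for one mask. Sauer's lemma [10] gives $(l/r)^{(\alpha+o(1))r}$. We show that the correct constant is $\omega$, which is less than $\alpha/2$.

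Projections of large sets of strings have also been studied for their own sake. Work on traces estimates the largest projection [11], and work on sampling shows that a typical projection nearly preserves the entropy rate [12]. For a limited supply of random masks we need a different quantity: the exponentially small probability that a projection is much richer than a typical one.

Our proofs use several known ideas. The self sets of Section IV are adapted from the usual random constructions of covering arrays [13] and cover-free families [14]. Lemma 3.1 uses a potential in the manner of Erdős and Selfridge [15]. Lemma 5.1 is a version of the pinning lemma of Montanari [16] and Raghavendra and Tan [17]. The change of measure in Theorem 5.1 follows the sphere-packing argument of information theory [18]. Lemma 5.2(a) is a form of the comparison between binary symmetric and erasure channels found by Guillén i Fàbregas, Land, and Martinez [19]. The scan in Lemma 6.1 is a halving argument [20] with binomial thresholds, of the kind used in [21], [22]. We prove all of these steps in the form we need.

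## III. Masks, Holes, and Match Rules

### A. Definitions

A *mask* is an ordering of the $l$ positions. Its *windows* are its $l-r+1$ runs of $r$ consecutive entries. Each mask is equipped with all of its valid detectors.

- Under *r-chunks*, a mask catches $x$ if it has a window on which $x$ agrees with no member of $S$.
- Under *r-contiguous bits* (rcb), a detector $d\in U$ is valid for a mask if there is no window on which it agrees with a member of $S$. The mask catches $x$ if $x$ agrees with a valid detector on some window.

A family $\Pi$ *accepts* the strings that none of its masks catches. The set $H_\Pi(S)$ consists of the accepted strings outside $S$.

A string caught under rcb is also caught under r-chunks. We therefore prove lower bounds on holes for r-chunks and upper bounds for rcb, and each bound then holds for both rules.

Except in Theorem 5.1, which lists its own hypotheses, the theorems assume

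$$r\to\infty,\qquad l/r\to\infty,\qquad \log l=o(r),\qquad n=2^{(\alpha+o(1))r},\qquad 1\le k=2^{(\kappa+o(1))r}, \tag{2}$$

with $0<\alpha<1$ and $\kappa\ge0$ fixed. Note that $n=2^{o(l)}$, so removing $S$ from a set of $2^{\Omega(l)}$ accepted strings does not change its exponent.

### B. From Missing Patterns to rcb Detectors

Under r-chunks, each window admits at most $|S|$ patterns. Under rcb, a missing pattern is useful only if it extends to a whole detector. We show that this requirement costs only a factor $O(r)$.

Put $\lambda=2r/(r+1)$, so that $\lambda<2$ and $\lambda^r>2^r/e$. For a pattern $y$ on a window $R$, let $a_j$ be the number of self strings that agree with $y$ on the last $j$ positions of $R$. Define

$$\Phi(y)=\sum_{j=1}^r a_j\lambda^j .$$

*Lemma 3.1:* Suppose $r|S|\le\lambda^r$ and $\Phi(y)<\lambda^r$. In any mask having $R$ as a window, $y$ can be extended over all later positions so that it matches no self string on $R$ or on any later window.

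*Proof:* The inequality $\Phi<\lambda^r$ forces $a_r=0$, so it suffices to maintain this inequality as the window moves right. Appending a bit $b$ gives new counts $a_j^b$ with $a_j^0+a_j^1=a_{j-1}$, where $a_0=|S|$. The mean of the two new potentials is therefore at most

$$\frac\lambda2(\Phi+|S|)<\frac r{r+1}\Big(\lambda^r+\frac{\lambda^r}r\Big)=\lambda^r .$$

Append the bit with the smaller potential and repeat. ■

*Lemma 3.2:* For every sequence $R$ of $r$ distinct positions there is a list $A_R$ of at most $6r|S|$ patterns with the following property. Under rcb, every mask having $R$ as a window catches every $x$ with $x[R]\notin A_R$.

*Proof:* If $r|S|>\lambda^r$, list all $2^r$ patterns. Otherwise note that

$$\sum_y\Phi(y)=|S|\sum_{j=1}^r2^{r-j}\lambda^j\le r|S|2^r .$$

Hence at most $er|S|$ patterns have $\Phi(y)\ge\lambda^r$. List these, together with the corresponding patterns for the reversed window. By Lemma 3.1, an unlisted pattern extends both to the right and to the left. No window meets both extensions, so the result is a valid detector. ■

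Since $\lceil l/r\rceil$ windows cover all positions, any one mask accepts at most

$$(6rn)^{\lceil l/r\rceil}=2^{(\alpha+o(1))l} \tag{3}$$

strings.

## IV. Self Sets That Resist Masks

Both of our examples use the following standard construction.

*Lemma 4.1:* Fix a distribution on $U$, an integer $1\le m\le l$, and $\mu>0$. Some set of at most $1+m\ln(2l)/\mu$ strings exhibits, on every $m$ positions, every pattern that has probability at least $\mu$ there.

*Proof:* There are at most $(2l)^m$ choices of positions and pattern. A sample of $N$ independent strings misses any required one with probability at most $e^{-\mu N}$. The union bound is less than 1 once $N>m\ln(2l)/\mu$. ■

### A. A Lower Bound for Blind Masks

The first example varies on a hidden set $J$ of positions and is zero elsewhere.

*Example:* Let $l=5$, $r=2$, $J=\{1,3,5\}$ and $S=\{00000,10101\}$. Under r-chunks the natural order accepts all eight strings supported on $J$, because each window contains only one position of $J$. The order $1,3,5,2,4$ leaves no holes. A blind mask can gather the positions of $J$ in this way only by luck.

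*Theorem 4.1:* Assume (2) and define $\gamma$ by (1). For every probability distribution on families $\Pi$ of at most $k$ masks, there is a set $S$ with $|S|\le n$ such that

$$|H_\Pi(S)|\ge2^{(\gamma-o(1))l}$$

with probability $1-o(1)$.

*Proof:* Fix $0<\gamma'<\gamma$. Since $D(\alpha\|\gamma')>\kappa$, we can choose $\alpha'\in(\gamma',\alpha)$ with $D(\alpha'\|\gamma')>\kappa$. Let $m=\lfloor\alpha'r\rfloor$. Lemma 4.1, applied to the uniform distribution, gives a set $S_0$ that exhibits all patterns on every $m$ positions. Its size is at most $2^{(\alpha'+o(1))r}$, which is at most $n$ for large $r$.

Form $J$ by including each position with probability $\gamma'$, independently of the other positions and of $\Pi$. Obtain $S_J$ from $S_0$ by setting all bits outside $J$ to zero. By the Chernoff bound, the probability that some window of $\Pi$ contains more than $m$ positions of $J$ is at most

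$$kl\,2^{-rD(\alpha'\|\gamma')}=o(1).$$

If there is no such window, then on each window every string supported on $J$ agrees with some member of $S_J$. All $2^{|J|}$ of these strings are then accepted. Also, $|J|\ge(\gamma'-o(1))l$ with probability $1-o(1)$.

By averaging, there is a fixed $J$ for which both events hold with probability $1-o(1)$ over $\Pi$. Letting $\gamma'$ tend to $\gamma$ slowly completes the proof. ■

### B. A Lower Bound for Tuned Masks

The second example has no preferred positions, so inspecting it does not help in choosing masks. Recall that $\omega\in(0,1/2)$ satisfies $h(\omega)=\alpha$.

*Theorem 4.2:* Assume (2), and let $\beta\in(0,\omega]$ solve $D(\omega\|\beta)=\kappa$. There is a set $S$ with $|S|\le n$, not depending on $k$, such that:

(a) every family of at most $k$ masks leaves at least $2^{(h(\beta)-o(1))l}$ holes;

(b) the family of all masks leaves at least $(l/r)^{(\omega-o(1))r}$ holes.

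*Proof:* Let $v\le r/2$ be the largest integer with $1+r\ln(2l)\,2^{rh(v/r)}\le n$. Then $v/r\to\omega$. If bits are independently 1 with probability $v/r$, each $r$-bit pattern with at most $v$ ones has probability at least $2^{-rh(v/r)}$. Lemma 4.1 gives a set $S$ of size at most $n$ that exhibits all these patterns on every $r$ positions. Thus a string is accepted whenever each window contains at most $v$ of its ones.

For (a), fix the masks and a number $0<\beta'<\beta$. Draw the bits of $x$ independently, each equal to 1 with probability $\beta'$. The probability that some window contains more than $v$ ones is at most $kl\,2^{-rD(v/r\|\beta')}=o(1)$. So with probability $1-o(1)$, the string $x$ is accepted and has $(\beta'+o(1))l$ ones. Each such string has probability $2^{-(h(\beta')+o(1))l}$, so there are at least $2^{(h(\beta')-o(1))l}$ of them. Now let $\beta'$ tend to $\beta$.

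For (b), all $\binom lv\ge(l/r)^v$ strings with $v$ ones are accepted by every mask. Only $2^{O(r)}$ of them lie in $S$, which is negligible because $l/r\to\infty$. ■

## V. Random Masks Meet the Lower Bound

To match Theorem 4.1, we must show that every set of $2^{\gamma l}$ strings contains one that a random window catches with probability about $2^{-rD(\alpha\|\gamma)}$. We first pass to a subset in which a few observed bits say little about most other bits. We then bias the choice of window, in a way that depends on the string, until the observed pattern has too much entropy to fit in a short list. Finally we compute the probability cost of the bias.

### A. Weakening Correlations

A *probe* of a random string $X$ is a pair $(I,X_I)$, where $I$ is a fresh, uniformly random position.

*Lemma 5.1:* Let $F\subseteq U$ be nonempty and let $N,T$ be positive integers. There is a subset $F'$ with $|F'|\ge2^{-TN}|F|$ that has the following property. If $X$ is uniform on $F'$, $\theta_i=\mathbb EX_i$, and $Z$ consists of $N$ probes of $X$, then

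$$\mathbb E\ \mathrm{avg}_i\big(\mathbb E[X_i\mid Z]-\theta_i\big)^2\le 1/T. \tag{4}$$

*Proof:* Take a uniform member of $F$ and reveal $T$ batches of $N$ probes. The conditional means of each bit form a martingale, whose expected squared increments sum to at most $1/4$. So for some $0\le s<T$, the expected squared increment caused by batch $s+1$, averaged over positions, is at most $1/(4T)$.

The positions probed in the first $s$ batches split $F$ into at most $2^{sN}$ classes. With probability at least $1/2$, the string lies in a class of size at least $2^{-sN-1}|F|\ge2^{-TN}|F|$. Among these outcomes there is one for which the conditional expectation of the averaged squared increment is at most $1/(2T)$. Given that outcome, the string is uniform on its class. Take this class as $F'$. ■

### B. The Cost of Raising Entropy

*Lemma 5.2:* If $0<\theta\le\theta'\le1/2$, then

(a) $D(\theta'\|\theta)\le D\big(h(\theta')\,\|\,h(\theta)\big)$;

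(b) $\theta'/\theta\le2\big(h(\theta')/h(\theta)\big)^2$.

*Proof:* Write $\dot h(u)=\log\frac{1-u}u$ for the derivative of $h$. Expanding gives

$$u(1-u)\dot h(u)-(\tfrac12-u)h(u)=\tfrac12\big[-u\log u+(1-u)\log(1-u)\big].$$

The right side is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative. Hence

$$\frac{\dot h(u)}{h(u)}\ge\frac{1/2-u}{u(1-u)}\qquad(0<u\le1/2). \tag{5}$$

The right side of (5) is the derivative of $\frac12\ln(u(1-u))$. Integrating from $\theta$ to $\theta'$ and using $(1-\theta')/(1-\theta)\ge1/2$ gives (b).

For $0<u<\theta'$, concavity of $h$ gives

$$\frac{h(\theta')-h(u)}{1-h(u)}\ge\frac{\theta'-u}{1/2-u}.$$

Multiplying by (5), we get

$$\frac{(h(\theta')-h(u))\,\dot h(u)}{h(u)(1-h(u))}\ge\frac{\theta'-u}{u(1-u)}.$$

Integrate from $\theta$ to $\theta'$. Since $D(a\|p)\ln2=\int_p^a\frac{a-u}{u(1-u)}\,du$, the result is (a). ■

For a distribution $q$ on position–bit pairs $(i,b)$, let $\mathrm{Ent}_q(b\mid i)$ denote the conditional entropy of the bit given the position.

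*Lemma 5.3:* For $0<\gamma_0<a<1$ there is a constant $K=K(\gamma_0,a)$ with the following property. Let $p_i$ be the law of a bit with mean $\theta_i$, and suppose $\mathrm{avg}_i\,h(\theta_i)\ge\gamma_0$. Then there are weights $g(i,b)\in[1/K,K]$ such that $q(i,b)=g(i,b)p_i(b)/l$ is a probability distribution and

$$\mathrm{Ent}_q(b\mid i)\ge a,\qquad \mathbb E_q\log g\le D(a\|\gamma_0).$$

*Proof:* By exchanging 0 and 1 where necessary, assume $\theta_i\le1/2$. Put $h_i=h(\theta_i)$ and $\bar\gamma=\mathrm{avg}_i\,h_i$. If $\bar\gamma\ge a$, take $g=1$. Otherwise define

$$c_1=\frac a{\bar\gamma},\qquad c_0=\frac{1-a}{1-\bar\gamma},\qquad u_i=c_1h_i+c_0(1-h_i),\qquad e_i=\frac{c_1h_i}{u_i}.$$

Then $\mathrm{avg}_i\,u_i=1$, $\ 1-a\le c_0\le u_i\le c_1\le1/\gamma_0$, and $h_i\le e_i\le1$.

Choose $\theta_i'\in[\theta_i,1/2]$ with $h(\theta_i')=e_i$, and let $p_i'$ be the law of a bit with mean $\theta'_i$. Set $g(i,b)=u_ip_i'(b)/p_i(b)$, reading $0/0$ as 1. Then $q(i,b)=u_ip_i'(b)/l$ is a probability distribution. By Lemma 5.2(b), each ratio $p_i'(b)/p_i(b)$ lies between $1/2$ and $2(c_1/c_0)^2$, which provides $K$.

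The conditional entropy is $\mathrm{avg}_i\,u_ie_i=c_1\bar\gamma=a$. Finally, by Lemma 5.2(a),

$$\begin{aligned}
\mathbb E_q\log g&=\mathrm{avg}_i\,u_i\big[\log u_i+D(\theta_i'\|\theta_i)\big]\\
&\le\mathrm{avg}_i\,u_i\big[\log u_i+D(e_i\|h_i)\big]\\
&=\mathrm{avg}_i\,u_i\big[e_i\log c_1+(1-e_i)\log c_0\big]\\
&=D(a\|\bar\gamma)\le D(a\|\gamma_0).
\end{aligned}$$

At positions with $\theta_i=0$, both divergences in the first inequality are zero. ■

### C. Escaping from Short Lists

We use one continuity result, the classical case of the Alicki–Fannes inequality [23]. If two distributions on position–bit pairs have $\ell_1$ distance $\delta<1$, their values of $\mathrm{Ent}(b\mid i)$ differ by at most $4\delta+2h(\delta)$. This bound does not depend on $l$.

*Theorem 5.1:* Fix any $0<\gamma<\alpha<1$, and let $r\to\infty$ and $l/r\to\infty$. For each sequence $R$ of $r$ distinct positions, let $A_R$ be a list of at most $2^{(\alpha+o(1))r}$ patterns. Then every $F\subseteq U$ with $|F|\ge2^{\gamma l}$ contains a string $x$ such that, for uniformly random $R$,

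$$\Pr\{x[R]\notin A_R\}\ge2^{-(D(\alpha\|\gamma)+o(1))r}.$$

*Proof:* Fix $\gamma_0\in(0,\gamma)$, $a\in(\alpha,1)$ and $\varepsilon>0$. Apply Lemma 5.1 with $T=\lfloor(l/r)^{1/3}\rfloor$ and $N=Tr$, and let $X$ be uniform on $F'$. Here $T\to\infty$ and $TN=o(l)$. By subadditivity of entropy, for large $r$,

$$\mathrm{avg}_i\,h(\theta_i)\ge\tfrac1l\log|F'|\ge\gamma_0.$$

Take $g$, $q$ and $K$ from Lemma 5.3. It suffices to bound from below the probability that $X[R]\notin A_R$, where $R$ is independent of $X$. Note that $X$, $g$ and $q$ do not depend on the lists.

*1) Allowing repeated positions.* Let $I=(I_1,\dots,I_r)$ consist of independent uniform positions, and let $\sigma$ be an independent uniform ordering of all positions. Replace each entry of $I$ that repeats an earlier entry by the first position in $\sigma$ that is neither in $I$ nor already used. By symmetry, the resulting sequence $R$ is uniform among sequences of distinct positions.

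For fixed $\sigma$ and $I$, the pattern $x[I]$ is a function of $x[R]$. Let $A'_I$ be the image of $A_R$ under this function. Then $|A'_I|\le|A_R|$, and $x[I]\notin A'_I$ implies $x[R]\notin A_R$.

So we fix $\sigma$ and bound $P\{X[I]\notin A'_I\}$, where $P$ is the law under which $I$ is uniform and independent of $X$. The bound will not depend on $\sigma$.

*2) Averages are concentrated.* Let $c(i,b)$ be bounded in absolute value by a constant $C$, and put $W=\mathrm{avg}_i\,c(i,X_i)$. The mean of $c$ over the $N$ probes in $Z$ estimates $W$ with mean squared error at most $C^2/N$. Thus $\mathbb E\,\mathrm{Var}(W\mid Z)\le C^2/N$. By (4) and Cauchy–Schwarz, $\mathrm{Var}\,\mathbb E[W\mid Z]\le4C^2/T$. Hence $\mathrm{Var}\,W=o(1)$.

Put $G(x)=\mathrm{avg}_i\,g(i,x_i)$, which lies in $[1/K,K]$. Taking $c=g$ and $c=g\log g$, we obtain

$$G(X)=1+o(1),\qquad \mathrm{avg}_i\,g(i,X_i)\log g(i,X_i)=\mathbb E_q\log g+o(1), \tag{6}$$

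with errors that tend to zero in mean square.

*3) A biased window.* Define a second law $Q$ as follows. The string $X$ is still uniform on $F'$. Given $X=x$, the positions $I_j$ are independent, and each equals $i$ with probability $g(i,x_i)/(lG(x))$. Then

$$\log\frac{Q(X,I)}{P(X,I)}=\sum_{j=1}^r\log\frac{g(I_j,X_{I_j})}{G(X)}.$$

Given $X$, the summands are independent, identically distributed and bounded. By (6), their conditional mean is $\mathbb E_q\log g+o(1)$ in probability. Chebyshev's inequality and Lemma 5.3 give

$$Q\Big\{\frac{Q(X,I)}{P(X,I)}>2^{(D(a\|\gamma_0)+\varepsilon)r}\Big\}=o(1). \tag{7}$$

*4) Biased observations say little about most bits.* Work under $Q$. Write $Y_j=(I_j,X_{I_j})$ and $Y=(Y_2,\dots,Y_r)$. We claim that

$$\mathbb E\ \mathrm{avg}_i\,\big|\mathbb E[X_i\mid Y]-\theta_i\big|=o(1). \tag{8}$$

Generate $Y$ from a stream of ordinary probes, keeping each probe $(i,b)$ with probability $g(i,b)/K$ until $r-1$ have been kept. Given $X$, the kept probes have exactly the required law.

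The expected number of probes used is at most $K^2r$. By Markov's inequality, the first $N=Tr$ probes $Z$ suffice except with probability $K^2/T$. Let $\tilde Y=Y$ when they suffice, and give $\tilde Y$ a fixed possible value of $Y$ otherwise. Then $\tilde Y$ is a function of $Z$ and of random numbers independent of $(X,Z)$.

Let $s_i(Y)\in\{-1,1\}$ be the sign of $\mathbb E[X_i\mid Y]-\theta_i$. The left side of (8) equals

$$\begin{aligned}
\mathbb E\ \mathrm{avg}_i\,s_i(Y)(X_i-\theta_i)&\le\mathbb E\ \mathrm{avg}_i\,s_i(\tilde Y)(X_i-\theta_i)+2K^2/T\\
&\le\mathbb E\ \mathrm{avg}_i\,\big|\mathbb E[X_i\mid Z]-\theta_i\big|+2K^2/T .
\end{aligned}$$

By (4) this is at most $T^{-1/2}+2K^2/T$, which proves (8).

*5) The biased pattern has high entropy.* Since $Y_1$ and $Y$ are independent given $X$, the conditional law of $Y_1$ given $Y$ is

$$q_Y(i,b)=\frac{g(i,b)}l\ \mathbb E\Big[\frac{\mathbf 1\{X_i=b\}}{G(X)}\ \Big|\ Y\Big].$$

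Replace $G(X)$ by 1, and then replace the conditional law of $X_i$ by $p_i$. The two replacements give

$$\|q_Y-q\|_1\le\mathbb E\big[\,|1-G(X)|\ \big|\ Y\big]+2K\,\mathrm{avg}_i\,\big|\mathbb E[X_i\mid Y]-\theta_i\big| .$$

By (6) and (8), the right side has expectation $o(1)$. The Alicki–Fannes inequality and Lemma 5.3 now give $\mathrm{Ent}_Q(X_{I_1}\mid I_1,Y)\ge a-o(1)$. The pairs $Y_j$ are exchangeable, and further conditioning cannot raise entropy. The chain rule therefore yields

$$\mathrm{Ent}_Q(X[I]\mid I)\ge r\,\mathrm{Ent}_Q(X_{I_1}\mid I_1,Y)\ge(a-o(1))r. \tag{9}$$

*6) Removing the bias.* Let $\eta=Q\{X[I]\notin A'_I\}$. Given $I$, we can describe $X[I]$ by saying whether it is listed and then giving either its index in the list or all its bits. Thus

$$\mathrm{Ent}_Q(X[I]\mid I)\le1+(\alpha+o(1))r+\eta r .$$

With (9), this gives $\eta\ge a-\alpha-o(1)$. Discarding the event in (7), we conclude that

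$$P\{X[I]\notin A'_I\}\ge(a-\alpha-o(1))\,2^{-(D(a\|\gamma_0)+\varepsilon)r}.$$

The theorem follows because $a$, $\gamma_0$ and $\varepsilon$ can be taken arbitrarily close to $\alpha$, $\gamma$ and 0. ■

The exponent in Theorem 5.1 cannot be lowered. Take $F$ to be a subcube with $\lceil\gamma l\rceil$ free positions, and list all its patterns on $R$ whenever $R$ contains at most $\alpha r$ free positions. The remaining sequences $R$ have total probability at most $2^{-(D(\alpha\|\gamma)-o(1))r}$.

### D. The Exact Exponent for Blind Masks

*Theorem 5.2:* Assume (2) and define $\gamma$ by (1). For every $S$ with $|S|\le n$, a family $\Pi$ of $k$ independent, uniformly random masks satisfies

$$\mathbb E\,|H_\Pi(S)|\le2^{(\gamma+o(1))l}.$$

*Proof:* For $\kappa=0$ this is (3). Let $\kappa>0$ and fix $\gamma'\in(\gamma,\alpha)$, so that $D(\alpha\|\gamma')<\kappa$. Take the lists of Lemma 3.2, and let

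$$F=\big\{x\in U:\ \Pr\nolimits_R\{x[R]\notin A_R\}<l/k\big\}.$$

Since $l/k=2^{-(\kappa+o(1))r}$, Theorem 5.1 shows that $|F|<2^{\gamma'l}$ for large $r$.

The first window of a uniformly random mask is a uniformly random $R$. A string outside $F$ therefore survives all $k$ masks with probability at most $(1-l/k)^k\le e^{-l}$. The expected number of accepted strings is at most $2^{\gamma'l}+2^le^{-l}$. Let $\gamma'$ tend to $\gamma$. ■

*Example:* For $\alpha=1/2$, equation (1) reads $\kappa=-\frac12\log(4\gamma(1-\gamma))$. One mask gives hole exponent $1/2$. Halving this exponent takes $(4/3)^{r/2+o(r)}$ blind masks. Reducing it to $0.1$ takes about $2^{0.74r}$ blind masks, far more than there are self strings.

## VI. Masks Tuned to the Self Set

A tuned mask can gather the positions that eliminate self strings fastest. We find such positions by a single scan.

*Lemma 6.1:* Let $r'=r-\lceil\log(3r)\rceil\ge0$, and suppose $|S|<\mathrm{vol}(r',v)$. Fix any $L$ positions and put $M=2^r\,\mathrm{vol}(L,v)$. There is a family of at most $M$ masks whose accepted strings, under rcb, exhibit at most $M$ patterns on these positions.

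*Proof:* Given $x$, scan the $L$ positions in order and select some of them. Let $C$ be the set of self strings that agree with $x$ on the positions selected so far. We keep two counters $(\rho,u)$, initially $(r',v)$, with

$$|C|<\mathrm{vol}(\rho,u). \tag{10}$$

Stop as soon as $C$ is empty. While $C$ is nonempty, (10) forces $\rho,u\ge1$.

At the next position, let $m$ be the number of members of $C$ that carry the less common bit, with ties broken by a fixed rule.

- If $m<\mathrm{vol}(\rho-1,u-1)$, call the position *unbalanced*. Select it only if $x$ carries the less common bit, and in that case decrease both counters by one.
- Otherwise call the position *balanced*. Select it and decrease $\rho$ by one.

The first case preserves (10) by definition. In the second case, the new set has at most

$$|C|-m<\mathrm{vol}(\rho,u)-\mathrm{vol}(\rho-1,u-1)=\mathrm{vol}(\rho-1,u)$$

members, so (10) is again preserved.

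Record the set of selected unbalanced positions, of which there are at most $v$. Also record the bits of $x$ at the balanced positions, padded with zeros to length $r$. There are at most $M$ possible records. A record allows us to replay the scan, so it determines the selected positions and every scanned bit of $x$. In particular, the strings for which $C$ never becomes empty exhibit at most $M$ patterns on the $L$ positions.

For each record in which $C$ becomes empty, take the selected positions in order and pad them to $r$ distinct positions $i_1,\dots,i_r$. Include one mask whose first window is $(i_r,\dots,i_1)$.

Let $x$ have this record. By (10), its pattern on this window has $a_j\le2^{r'-j}$ for all $j$, with $a_j=0$ once $C$ is empty. Both $\Phi$ and $r|S|$ are therefore at most $r2^{r'}\le2^r/3<\lambda^r$. Lemma 3.1 supplies a valid detector that matches $x$. ■

*Theorem 6.1:* Assume (2), and let $|S|\le n$.

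(a) If $\kappa\ge1$, some family of at most $k$ masks leaves at most $2^{(c+o(1))l}$ holes, where $c=\frac{e\kappa}\omega\,2^{-(\kappa-1)/\omega}$.

(b) The family of all masks leaves at most $(l/r)^{(\omega+o(1))r}$ holes.

*Proof:* Let $v$ be the least integer with $\mathrm{vol}(r',v)>n$. Then $v/r\to\omega$. For $L\ge v$, Lemma 6.1 applies with $M\le2^r(eL/v)^v$. Taking $L=l$ proves (b), since $l/r\to\infty$.

For (a), put $\Lambda_0=\frac\omega e\,2^{(\kappa-1)/\omega}$, so that $c=\kappa/\Lambda_0$. If $\Lambda_0\le1$, then $c\ge1$ and there is nothing to prove. Otherwise fix $1<\Lambda<\Lambda_0$ and let $L=\lfloor\Lambda r\rfloor$. Then

$$\tfrac1r\log M\le1+\omega\log(e\Lambda/\omega)+o(1),$$

and the constant on the right is less than $\kappa$. Hence $lM\le k$ for large $r$.

Divide the positions into $\lceil l/L\rceil$ blocks of size at most $L$, and apply Lemma 6.1 to each. The resulting family has at most $k$ masks and accepts at most $M^{\lceil l/L\rceil}\le2^{(\kappa/\Lambda+o(1))l}$ strings. Let $\Lambda$ tend to $\Lambda_0$. ■

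Part (b) matches Theorem 4.2(b). To compare the two parts (a), note that

$$\kappa=D(\omega\|\beta)\ge\omega\log(1/\beta)-\alpha .$$

Thus $\beta\ge2^{-(\kappa+\alpha)/\omega}$. Since $h$ is increasing on $[0,1/2]$ and $h(p)\ge p\log(1/p)$, it follows that

$$h(\beta)\ge\frac\kappa\omega\,2^{-(\kappa+\alpha)/\omega}.$$

For $\kappa\ge1$, the upper and lower exponents therefore differ by a factor of at most $e\,2^{(1+\alpha)/\omega}$. This factor is large, but it does not depend on $\kappa$.

## VII. Discussion

### A. The Value of Looking at Self

Suppose the goal is a small hole exponent $\epsilon$. By (1), blind masks need $\kappa=(\alpha+o(1))\log(1/\epsilon)$ as $\epsilon\to0$. Tuned masks need only $\kappa=(\omega+o(1))\log(1/\epsilon)$. Strict concavity of $h$ gives $\omega<\alpha/2$. For small $\epsilon$, tuning therefore reduces the number of masks to less than its square root.

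### B. The Choice of Detection Scheme

For a fixed bit order, negative r-chunk detectors recognize strictly more languages than negative rcb detectors [1]. That difference does not affect the worst-case exponents for blind masks or for all masks. Our bounds also apply to positive conjunctive detection with r-chunks, which accepts the same strings as negative detection with r-chunks [1]. The lower bounds remain valid for incomplete negative detector sets, since discarding detectors can only add holes.

### C. Remaining Questions

We have not found the exact exponent for a limited number of tuned masks. Theorem 5.2 fixes self before the masks are drawn, and we do not know whether one family attains (1) for all self sets at once. The lower bounds pass to larger self sets by monotonicity in $n$, but the upper bounds need $\alpha<1$.

## VIII. Conclusion

We have measured how far permutation masks can reduce holes against the worst self set of at most $2^{\alpha r}$ strings, under the scaling (2). For masks chosen independently of self, the exact tradeoff is $D(\alpha\|\gamma)=\kappa$. A self set that varies on a hidden set of positions is extremal, and no blind design improves on the exponent of uniformly random masks. For small target exponents, tuned masks achieve the same effect in far smaller numbers. Even with every mask in use, the worst self set retains $(l/r)^{(\omega+o(1))r}$ holes.
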